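# Anonymous Gossip for Non-Smooth Convex Decentralized Learning under Every Connected Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise averaging converges under any sequence of contacts whose recurrent pairs connect the network, and it needs no information about that sequence. Memory-frugal gossip methods for non-smooth convex optimization instead assume i.i.d. contacts or some control on the gaps between them. We introduce Gaze-DR, a randomized gossip algorithm that stores four vectors and a fixed number of scalars per node, and uses no given identifiers, no clock and no knowledge of the network. We prove that it converges almost surely to a minimizer under every connected schedule. Its speed adapts to the schedule: once the contacts would have let pairwise averaging mix the network $K$ times, the error for Lipschitz objectives is $\mathcal O(1/K)$ up to one logarithmic factor. No linear-span method improves on the order $1/K$. We also obtain near-linear convergence for piecewise linear-quadratic objectives, and the exact median in a number of averaging times that does not depend on the data. Randomization is necessary: no deterministic anonymous black-box algorithm has any rate in $K$, even with unlimited memory.

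## 1 Introduction

Gossip algorithms are meant for small devices that communicate when they happen to meet. Such devices control neither whom they meet nor when, and a group of them may be cut off for an arbitrarily long time. For the mean this causes no difficulty. Pairwise averaging [2] stores one value per node, has no parameter, and converges whenever the pairs that meet infinitely often form a connected graph.

Robust estimators, such as medians and quantile regression coefficients, minimize non-smooth convex losses. For these problems, van Elst, Fercoq, Colin and Clémençon [1] showed that memory need not grow with the degree. Their algorithm, Goal-PD, stores two vectors per node and contains pairwise averaging as a special case. However, its analysis assumes i.i.d. contacts, and its step sizes are computed from the sampling law. Without these assumptions it can diverge, already on four nodes (Section 4). The obstacle is general. A node that keeps no record of its neighbors cannot tell a network that has mixed from a group that has mixed only internally, and an isolated group drifts toward the solution of the wrong problem.

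We remove this obstacle with **Gaze-DR**, which combines **G**ossip, **a**nonymous **ze**ro-sum certificates and **D**ouglas–**R**achford splitting. Nodes that meet take opposite random complex charges, which they later average alongside their data. The charges cancel only when all the nodes involved have been mixed with equal weights, so a small charge certifies an accurate average. The main difficulty is that the charge is tested an unbounded number of times. We show that the test is valid at all times simultaneously, because trajectories of pairwise averaging have bounded length and a planar Gaussian curve of bounded length rarely comes near the origin.

Our results are the following.

- **Convergence under every connected schedule.** One algorithm, with degree-independent memory and no network parameter, converges almost surely for all closed convex objectives that admit a primal-dual solution.
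- **A rate for each individual schedule.** The error is $\mathcal O(\Lambda/K)$ after $K$ averaging epochs, however long and irregular they are. The factor $\Lambda$ is logarithmic, and is bounded when the relevant quantities are polynomial in the network size.
- **Piecewise linear-quadratic objectives and the median.** For these objectives the error decays as $\exp(-cK/\log K)$. A variant finds the exact median in $\mathcal O(\Lambda\log n)$ epochs.
- **Lower bounds.** The order $1/K$ is optimal for linear-span methods, and deterministic anonymous methods have no rate at all.

Section 2 discusses earlier work. Section 3 gives the algorithm and its guarantees, and Section 4 the lower bounds. Complete proofs are in the appendices.

## 2 Preliminaries

This section fixes notation, reviews the closest optimization methods, and identifies the ideas that we borrow.

### 2.1 Decentralized Convex Optimization

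Let $[n]=\{1,\dots,n\}$, let $\mathbf e_i$ be the canonical basis vectors, and set $\boldsymbol\Pi=\mathbf 1\mathbf 1^\top/n$ and $\mathbf P=\mathbf I-\boldsymbol\Pi$. Averaging on the pair $e=\{i,j\}$ is the matrix $\mathbf W_e=\mathbf I-\frac12(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$. We write $\operatorname{prox}_{\sigma,f}(\mathbf z)=\arg\min_{\mathbf x}\{f(\mathbf x)+\|\mathbf x-\mathbf z\|^2/(2\sigma)\}$. A standard complex Gaussian has density $e^{-|\xi|^2}/\pi$.

**Problem Formulation.** Each of $n\ge2$ nodes holds a convex function $f_i$ on $\mathbb R^p$. All nodes seek a minimizer of
$$F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x).$$
The median of $a_1,\dots,a_n$ corresponds to $f_i(x)=|x-a_i|$.

**Primal-Dual Gossip.** AsyncADMM [3] and DAPD [4] keep variables for each incident edge. Goal-PD [1] aggregates them, and converges linearly for piecewise linear-quadratic (PLQ) objectives when its iterates stay bounded. All three are analyzed under i.i.d. activations.

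**Time-Varying Networks.** Subgradient methods [5] assume that the network is connected over every window of some fixed length. Under assumptions of this kind, primal-dual methods can use a growing, prescribed number of averaging steps per iteration [6], and Dykstra splitting handles objectives with a strongly convex quadratic term [7]. Kovalev et al. [8] obtain the optimal communication complexity $\mathcal O(\chi/\varepsilon)$ for Lipschitz objectives. Their method is synchronous and needs a bound $\chi$ on the condition number of every round.

**Unbounded Gaps.** The closest result is due to Lu, Tang, Regier and Bow [9]. They prove convergence under the same schedules as we do, for differentiable and strictly convex functions of one variable, and give no rate. Wu et al. [10] allow total asynchrony on a fixed graph, with neighbor buffers, for a method whose limit is in general only an approximate solution.

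| Method | Vectors per node | Objectives | Schedule | Network knowledge | Rate |
|---|---|---|---|---|---|
| AsyncADMM, DAPD | $\mathcal O(\text{degree})$ | convex | i.i.d. | neighbors | none given |
| Goal-PD | 2 | convex | i.i.d. | sampling law | linear (PLQ) |
| Kovalev et al. | $\mathcal O(1)$ | Lipschitz convex | uniformly mixing | $\chi$ | $\chi/\text{rounds}$ |
| Lu et al. | $\mathcal O(1)$ | scalar, $C^1$, strictly convex | any connected | none | none given |
| **Gaze-DR** | 4 | convex | any connected | none | $\Lambda/K$ (Lipschitz) |

*Table 1: Guarantees of Gaze-DR and of the closest earlier methods.*

### 2.2 Detecting the End of an Averaging Step

Classical synchronizers wait for a known list of neighbors [11], and stopping rules for consensus use a bound on the diameter [12]. Credit recovery [13] waits until a conserved quantity has returned to one node, which can take much longer than mixing. History trees solve very general problems in anonymous dynamic networks, with memory that grows with $n$ [14].

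Several of our ingredients are known. Random edge values that cancel unless a cut is crossed underlie graph sketches [15]. The finite length of averaging trajectories is an instance of Chazelle's $s$-energy bounds [16]. Our optimization step is inexact Douglas–Rachford splitting [17], with its usual ergodic analysis [18] and with average tracking as in [19]. What is new is a mixing certificate that is valid at all times and renews itself without any set-up, together with the guarantees that follow from it.

## 3 Gaze-DR

We first describe the model, then the algorithm and its analysis.

### 3.1 Problem Formulation and Framework

A *schedule* is a sequence $e_1,e_2,\dots$ of pairs of nodes. At contact $t$, the two nodes of $e_t$ exchange and update their states while the others are idle. Nodes do not know $n$, $t$, their degree or the identity of their partner. They can draw random numbers and, as in [1], compute with real numbers. The schedule may depend on the objectives and on the algorithm, but not on the outcomes of the random draws. We therefore treat it as fixed; random schedules independent of the draws are covered by conditioning.

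**Assumption 1 (Objectives).** Each $f_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. There exist $\mathbf x^\star$ and $\boldsymbol\mu_i^\star\in\partial f_i(\mathbf x^\star)$ with $\sum_i\boldsymbol\mu_i^\star=0$.

**Assumption 2 (Connected Schedule).** The pairs that occur infinitely often form a connected graph on $[n]$.

Both assumptions hold throughout this section. The second is necessary for an algorithm that may be started at any time. We measure time by the progress that pairwise averaging would make.

**Definition 1 (Epochs).** Set $t_0=0$. Let $t_{h+1}$ be the first $t>t_h$ such that
$$\|\mathbf W_{e_t}\cdots\mathbf W_{e_{t_h+1}}-\boldsymbol\Pi\|_{\rm op}\le\frac1{2n}.$$
The intervals $(t_h,t_{h+1}]$ are the *epochs*, and $K(t)=\max\{h:t_h\le t\}$.

Every epoch is finite by Lemma 1(ii) below. The product over an epoch has positive entries, so any two nodes are joined by a time-ordered chain of contacts within each epoch. We call this the *flooding property*.

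### 3.2 Algorithm and Convergence Analysis

Each node stores:

- a *label* $(g,k)$, made of a random tag and a phase number, ordered lexicographically;
- a *header* $(r,\mathbf x,\hat{\mathbf x})$, made of an iteration number, an estimate and its running average;
- a splitting variable $\mathbf z\in\mathbb R^p$ and a tracking variable $\mathbf v\in\mathbb R^p$;
- a charge $c\in\mathbb C$, a pending charge $d\in\mathbb C$ and a weight $u\in\mathbb R$;
- a restart flag $b\in\{0,1\}$ and a leader bit.

> **Algorithm 1: Gaze-DR**
>
> **Input:** any step size $\sigma>0$ and confidence level $\delta\in(0,1]$.
>
> **Init:** node $i$ draws $U_i$ uniformly in $(0,1)$ and becomes a leader. It sets $g_i=16/(\delta U_i)$, $k_i=u_i=1$, and all other variables to zero.
>
> **At each contact** $\{i,j\}$, with $(g_i,k_i)\ge(g_j,k_j)$:
>
> 1. If the labels differ, node $j$ *enters* the phase of $i$. The entry is *regular* if $(g_j,k_j+1)=(g_i,k_i)$. Node $j$ clears its leader bit, copies the label and header of $i$, and runs ENTER. The pair then draws a standard complex Gaussian $\xi$ and sets $d_i\gets d_i+\xi$, $d_j\gets d_j-\xi$.
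> 2. Both nodes replace $\mathbf v$, $c$ and $u$ by their pairwise averages, and $b$ by $\max(b_i,b_j)$.
> 3. If one of them is a leader and $|c|\le u^3(g+k)^{-20}$, this leader *closes* its phase:
>    - if $b=1$, it sets $(r,\mathbf x,\hat{\mathbf x})\gets(0,0,0)$;
>    - otherwise, it sets $r\gets r+1$, $\mathbf x\gets\mathbf v$, $\hat{\mathbf x}\gets\hat{\mathbf x}+(\mathbf x-\hat{\mathbf x})/(r+1)$;
>    - it then sets $k\gets k+1$ and runs ENTER as a regular entry.
>
> **ENTER**, at a node with objective $f$:
>
> - If the entry is regular, set $c\gets d$; if also $r=0$, set $b$, $\mathbf z$ and $\mathbf v$ to zero.
> - If the entry is not regular, set $c\gets0$ and $b\gets1$.
> - Set $d\gets0$. Set $u\gets1$ at a leader and $u\gets0$ elsewhere.
> - Compute $\operatorname{prox}_{\sigma,f}(2\mathbf x-\mathbf z)-\mathbf x$ and add it to both $\mathbf z$ and $\mathbf v$.

Each phase performs one splitting step, and the leader decides when the average of $\mathbf v$ is accurate enough to start the next. A phase spreads along a tree, and each tree edge leaves opposite pending charges at its ends. These become the charges of the following phase. If the leader's group is then cut off from part of the tree, its total charge is nonzero and internal averaging cannot remove it. When the whole network mixes, the charges cancel. The flag restarts the optimization when a newcomer is discovered.

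Let $\ell$ be the node with the largest initial tag, which is almost surely unique, and let $g$ now denote that tag. From here on, "phase $k$" means the label $(g,k)$. Node $\ell$ opens it at time $\tau_k$, with $\tau_1=0$. Let $S_k$ be the set of nodes that are ever in phase $k$, with $S_0=\{\ell\}$, and set $m_k=g+k$.

When $\ell$ closes phase $k$, its value of $(\mathbf v,c,u)$ is a convex combination of the values that the nodes held just after entering the phase. Let $w_j$ be the weight of node $j$, and note that $w_\ell>0$. We call the phase *sound* if
$$|w_j-w_\ell|\le m_k^{-3}\,w_\ell\qquad\text{for all }j\in S_{k-1}.\tag{1}$$
In a sound phase all these weights are positive, so $S_{k-1}\subseteq S_k$.

An epoch may contain arbitrarily many contacts, so a union bound over the leader's tests is not available. The next two lemmas replace it. The first collects known facts [16, 20].

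**Lemma 1 (Pairwise Averaging).**
(i) Under any sequence of pairwise averagings started from $\mathbf e_j$, each coordinate has total variation at most $(n-1)/2$.
(ii) If $\mathbf M$ is a finite product of matrices $\mathbf W_e$ whose pairs connect $[n]$, then $\|\mathbf M-\boldsymbol\Pi\|_{\rm op}\le\theta:=(1-\frac1{2n^2})^{1/2}$.

**Lemma 2 (A Gaussian Test along a Path).** Let $\boldsymbol\xi$ have independent standard complex Gaussian entries. Let $\mathbf a_0,\mathbf a_1,\dots$ be fixed real vectors with $\|\mathbf a_0\|+\sum_t\|\mathbf a_{t+1}-\mathbf a_t\|\le A$. Then, for every $y>0$,
$$\mathbb P\big(\exists t:\ \|\mathbf a_t\|^3>y^2\,|\mathbf a_t^\top\boldsymbol\xi|\big)\le\frac{5A}{y}.$$

Lemma 2 fails for real Gaussians, because a real-valued path can cross zero. This is why the charges are complex.

**Proposition 1 (One-Phase Guarantee).** Given the tags, phase $k$ is unsound with probability at most $5n^3m_k^{-5}$. Moreover,
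$$K(\tau_{k+1})-K(\tau_k)\le8+\frac{\log(m_k^{20}X_k)}{\log(2n)},\tag{2}$$
for a finite random variable $X_k\ge1$ with $\mathbb P(X_k>m_k\mid\text{tags})\le ne^{-m_k^2}$.

*Proof Sketch.* The leader's charge equals $\mathbf a_t^\top\boldsymbol\xi$, where $\mathbf a_t$ lists the differences of its weights across the edges of the previous tree. This path has length at most $n^2$ and is independent of $\boldsymbol\xi$, so Lemma 2 applies. The bound (2) holds because the charges sum to zero. See Appendix B. ∎

Define
$$\Lambda_t=\frac{\log\big(2n\,(t_1+K(t))/\delta\big)}{\log(2n)}.$$
This quantity is bounded when $t_1$, $K(t)$ and $1/\delta$ are polynomial in $n$. For any fixed schedule it is $\mathcal O(\log K(t))$. It does not depend on the length of any epoch after the first.

**Corollary 1 (Synchronization).** Almost surely, only finitely many phases are unsound, and there is a $k_0$ such that every node enters every phase $k\ge k_0$ regularly, with $r=k-k_0$.

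Moreover, there is an event $\mathcal E$ of probability at least $1-\delta$, determined by the tags and charges, on which $g\ge2n$ and all phases are sound. On $\mathcal E$, at every time $t$ with $K(t)\ge600\Lambda_t$, every node is in a phase
$$k\ge k_0+\frac{K(t)}{142\,\Lambda_t}.$$

The proof is in Appendix C. The objectives play no role in it, so the same mechanism can drive other methods that use one global average per iteration.

We now state the main results. Write $\mathbf x_i^t$ and $\hat{\mathbf x}_i^t$ for the estimates of node $i$ after contact $t$.

**Theorem 1 (Almost-Sure Convergence).** For every connected schedule and all $\sigma$ and $\delta$, there is almost surely a minimizer $\mathbf x^\infty$ of $F$ such that $\mathbf x_i^t\to\mathbf x^\infty$ and $\hat{\mathbf x}_i^t\to\mathbf x^\infty$ for all $i$.

**Theorem 2 (Rate on Every Schedule).** Suppose that each $f_i$ is $L$-Lipschitz. With probability at least $1-\delta$, for all nodes $i$ and all $t$ with $K(t)\ge600\Lambda_t$,
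$$F(\hat{\mathbf x}_i^t)-F(\mathbf x^\star)\le\frac{600\,\Lambda_t}{K(t)}\left(\frac{\|\mathbf x^\star\|^2}{\sigma}+\sigma L^2\right).$$

*Proof Sketch.* From phase $k_0$ on, the variables $\mathbf z_i$ follow the Douglas–Rachford iteration with an inexact average. By (1) the errors are summable, and on $\mathcal E$ their sum is at most one third of the initial distance to a fixed point. Appendix D proves both theorems. ∎

If $\|\mathbf x^\star\|\le R$, the choice $\sigma=R/L$ gives the error $\mathcal O(\Lambda_tLR/K(t))$. This choice does not involve the network.

**Remark 1 (I.i.d. sampling).** In the setting of [1], let $\kappa_p=1-\|\mathbb E\mathbf W_e-\boldsymbol\Pi\|_{\rm op}$. A product $\mathbf M$ of $B=\lceil\kappa_p^{-1}\log(8n^3)\rceil$ sampled matrices satisfies $\mathbb E\|\mathbf M-\boldsymbol\Pi\|_F^2\le n(1-\kappa_p)^B\le1/(8n^2)$. By Markov's inequality, each block of $B$ contacts completes an epoch with probability at least $1/2$. Theorem 2 thus gives accuracy $\varepsilon$ after $LR/(\kappa_p\varepsilon)$ contacts, up to logarithmic factors, without knowledge of the sampling law.

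A function is PLQ if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Pinball, hinge and Huber losses are examples.

**Theorem 3 (PLQ Objectives).** If every $f_i$ is PLQ, there is a constant $c_0>0$, depending only on $(f_i)_{i\in[n]}$ and $\sigma$, such that almost surely, for all large $t$ and all $i$,
$$\|\mathbf x_i^t-\mathbf x^\infty\|\le\exp\big(-c_0K(t)/\log K(t)\big).$$

*Proof Sketch.* A polyhedral error bound and Lemma 1(ii) make a combination of the distance to the solution set and the disagreement contract in each phase. A similar combination is used in [1]. The logarithm comes from (2). See Appendix D. ∎

For the median, the splitting step can be replaced by random pivoting, as in Kempe, Dobra and Gehrke [21]. The guarantee then depends neither on the size of the outliers nor on the gaps between observations.

**Proposition 2 (Exact Median).** Let $n$ be odd and let $a_1,\dots,a_n$ be distinct. A variant of Algorithm 1 with a fixed number of scalars per node has the following property. With probability at least $1-2\delta$, every node holds the exact median at every time $t$ with $K(t)\ge600\Lambda_t\log(n/\delta)$.

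The variant and the proof are in Appendix E.

## 4 Lower Bounds

The first two results use the 4-cycle and its matchings $\mathsf A=(\{1,2\},\{3,4\})$ and $\mathsf B=(\{1,4\},\{2,3\})$. The sequence $\mathsf{AB}$ computes the exact average and forms one epoch. All proofs are in Appendix F.

### 4.1 Deterministic Algorithms

**Proposition 3 (Goal-PD without I.i.d. Sampling).** For any common step size $\sigma>0$ and any $\rho>0$, there are a periodic connected schedule on the 4-cycle, strongly convex scalar quadratics and an initial point for which the iterates of Goal-PD are unbounded.

No deterministic modification can achieve a guarantee like Theorem 2. Call an algorithm *deterministic anonymous black-box* if all nodes start in the same state and the outcome of a contact depends only on the two states and on the answers to at most $q$ oracle calls, with $q$ independent of $p$. A call returns the value, the minimum-norm subgradient and the proximal point of the caller's objective, at a chosen point and step size. Memory and computation are unrestricted, and the nodes may know the graph.

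**Theorem 4 (Randomization Is Necessary).** Consider such an algorithm on the 4-cycle, and the class of 1-Lipschitz convex objectives for which $F$ has a minimizer in the unit ball. Suppose that it converges in objective value on this class under the schedule $\mathsf{ABAB}\cdots$. Then, for every $K\ge1$, there are an instance in the class, a connected schedule with $t_1=4$, and a time $t$ with $K(t)\ge K$, at which the output of node 1 has objective gap at least $1/100$.

*Proof Sketch.* A resisting oracle [22] hides a difference between two nodes for $K$ epochs. The schedule then isolates a pair. By a covering argument [23], this pair behaves as if the network were still mixing, and converges to the wrong point. ∎

### 4.2 Optimality of the Rate

A *linear-span* method starts from zero vectors and forms new ones only by linear combinations, with arbitrary and possibly random coefficients, and by at most two local proximal steps per contact. Gaze-DR is such a method. The next bound adapts the usual chain construction [8, 22].

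**Proposition 4 (The Order $1/K$ Is Optimal).** For every even $n$ and every $K\ge1$, there are a connected schedule and 1-Lipschitz convex objectives with $\|\mathbf x^\star\|=1$ such that every output of every linear-span method at time $t_K$ has objective gap at least $1/(12K)$.

## 5 Conclusion

Non-smooth convex problems can be solved by anonymous gossip with degree-independent memory under the same schedules as the mean, at a near-optimal cost in averaging times. The guarantee holds schedule by schedule and requires randomization.

Several limits remain. The schedule may not react to the random draws, and contacts are assumed reliable. We do not know whether the factor $\Lambda_t$, or the logarithm in Theorem 3, can be removed. The algorithm does not accelerate averaging itself, so tuned methods can be faster on a known network. Finally, the constants, in particular the exponent 20, were chosen for short proofs, and we have not evaluated the method experimentally.

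---

# Supplementary Materials

Appendix A proves the two lemmas. Appendices B and C analyze the phases. Appendix D analyzes the splitting iteration and proves Theorems 1–3. Appendix E treats the median, and Appendix F the lower bounds.

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

(i) Let $\Psi(\mathbf y)=\sum_{i<i'}|y_i-y_{i'}|$. Averaging coordinates $a$ and $b$ removes the term $|y_a-y_b|$. By convexity, it does not increase $|y_a-y_i|+|y_b-y_i|$ for any other $i$. Hence $\Psi$ drops by at least $|y_a-y_b|$, while no coordinate moves by more than half of this amount. The claim follows from $\Psi(\mathbf e_j)=n-1$.

(ii) Apply the product to a vector with $y_1\le\dots\le y_n$, and set $\gamma_s=y_{s+1}-y_s$. For each $s<n$, some contact joins $\{1,\dots,s\}$ to its complement. Before the first such contact, the values on the lower side are at most $y_s$ and those on the upper side are at least $y_{s+1}$.

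Thus, if a contact is the first to cross the cuts $s\in C$, its two values differ by at least $\sum_{s\in C}\gamma_s$. A contact lowers the squared disagreement by half the squared difference of its values. The total decrease is therefore at least
$$\frac12\sum_s\gamma_s^2\ge\frac{(y_n-y_1)^2}{2n}\ge\frac{\|\mathbf P\mathbf y\|^2}{2n^2}.\qquad∎$$

### A.2 Proof of Lemma 2

Set $Z(\mathbf a)=\|\mathbf a\|^{3/2}|\mathbf a^\top\boldsymbol\xi|^{-1/2}$ and $Z(0)=0$. It suffices to prove
$$\mathbb E|Z(\mathbf a)-Z(\mathbf a')|\le5\|\mathbf a-\mathbf a'\|.\tag{3}$$
Indeed, summing (3) along $0,\mathbf a_0,\mathbf a_1,\dots$ gives $\mathbb E\sup_tZ(\mathbf a_t)\le5A$, and Markov's inequality concludes.

For a standard complex Gaussian $\zeta$, the variable $|\zeta|^2$ is exponential with mean one. Hence $\mathbb E|\zeta|^{-s}=\Gamma(1-s/2)$ for $s<2$. If $\mathbf a$ and $\mathbf a'$ are linearly dependent, the left side of (3) equals $\Gamma(3/4)\,\big|\|\mathbf a\|-\|\mathbf a'\|\big|$, and (3) holds.

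Otherwise, let $\mathbf h=\mathbf a'-\mathbf a$ and $\mathbf a(s)=\mathbf a+s\mathbf h$. The pair $(\mathbf a^\top\boldsymbol\xi,\mathbf a'^\top\boldsymbol\xi)$ has a density on $\mathbb C^2$, so its two entries are almost surely linearly independent over $\mathbb R$. Then $\mathbf a(s)^\top\boldsymbol\xi$ does not vanish on $[0,1]$, and $s\mapsto Z(\mathbf a(s))$ is continuously differentiable.

Fix $s$ and put $\zeta=\mathbf a(s)^\top\boldsymbol\xi/\|\mathbf a(s)\|$. Decomposing $\mathbf h$ along $\mathbf a(s)$ and its orthogonal complement gives $|\mathbf h^\top\boldsymbol\xi|\le\|\mathbf h\|(|\zeta|+|\zeta'|)$, where $\zeta'$ is a standard complex Gaussian independent of $\zeta$. Therefore
$$\Big|\frac{d}{ds}Z(\mathbf a(s))\Big|\le\frac32\|\mathbf h\||\zeta|^{-1/2}+\frac12|\zeta|^{-3/2}|\mathbf h^\top\boldsymbol\xi|\le\|\mathbf h\|\Big(2|\zeta|^{-1/2}+\frac12|\zeta|^{-3/2}|\zeta'|\Big).$$
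The expectation of the right side is at most $\|\mathbf h\|\big(2\Gamma(3/4)+\frac12\Gamma(1/4)\big)<5\|\mathbf h\|$. Integrating over $s$ proves (3). ∎

## B Proof of Proposition 1

Condition on the tags. Draw in advance independent variables $\xi_j^k$, where $\xi_j^k$ is used in Step 1 if node $j$ enters phase $k$. Charges drawn under smaller tags are discarded when a node adopts the tag $g$, so they play no role. Set $X_k=\max(1,\max_j|\xi_j^{k-1}|)$, with $X_1=1$. The stated tail bound follows from $\mathbb P(|\xi|>m)=e^{-m^2}$.

### B.1 The leader's charge

**Trees.** Let $I_k(t)$ be the set of nodes whose label is at least $(g,k)$ after contact $t$. It is empty before $\tau_k$ and equals $\{\ell\}$ at $\tau_k$. Afterwards it absorbs every pair $e_t$ that meets it. It is thus determined by $\tau_k$.

At a contact $e_t=\{i,j\}$, node $j$ enters phase $k$ from $i$ exactly when $i\in I_k(t-1)\setminus I_{k+1}(t-1)$ and $j\notin I_k(t-1)$. These contacts form a tree on $S_k$, rooted at $\ell$. The tree may still grow after $\tau_{k+1}$, but all of it is determined by $\tau_k$ and $\tau_{k+1}$.

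Let $\mathbf A_k$ be the $n\times n$ matrix whose row $j$ is $(\mathbf e_i-\mathbf e_j)^\top$ if $j$ enters phase $k$ from $i$, and zero otherwise. Set $\mathbf A_0=0$. A node $j\in S_k$ leaves phase $k$ with pending charge $(\mathbf A_k^\top\boldsymbol\xi^k)_j$. For $j\notin S_k$ this expression is zero. An entry of $j$ into phase $k$ is regular exactly when $j\in S_{k-1}$. In both cases, its charge upon entry is $(\mathbf A_{k-1}^\top\boldsymbol\xi^{k-1})_j$.

**Weights.** For every $t\ge\tau_k$, including times after $\tau_{k+1}$, let $\mathbf w(t)$ be row $\ell$ of the product of those $\mathbf W_{e_s}$, $\tau_k<s\le t$, for which $e_s$ meets $I_k(s-1)$. This whole sequence is determined by $\tau_k$.

Up to time $\tau_{k+1}$, these contacts are exactly the averagings performed in phase $k$, and none involves a node before its entry. Hence, after Step 2 of any contact $t\in(\tau_k,\tau_{k+1}]$,
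$$u_\ell=w_\ell(t),\qquad c_\ell=\mathbf a_t^\top\boldsymbol\xi^{k-1},\qquad\text{where }\mathbf a_t=\mathbf A_{k-1}\mathbf w(t).\tag{4}$$
The weights in (1) are $\mathbf w(\tau_{k+1})$.

### B.2 Duration

Assume $\tau_k<\infty$. Set $h=K(\tau_k)+1$ and $q=4+\lceil\log(m_k^{20}X_k)/\log(2n)\rceil$. By the flooding property, $I_k(t_{h+1})=[n]$, so all later contacts enter the product defining $\mathbf w$. For $t\ge t_{h+1+q}$ we obtain $\|\mathbf w(t)-\mathbf 1/n\|\le(2n)^{-q}$, and in particular $w_\ell(t)\ge1/(2n)$.

Since $\mathbf A_{k-1}\mathbf 1=0$ and $\|\mathbf A_{k-1}^\top\boldsymbol\xi^{k-1}\|\le2nX_k$,
$$|\mathbf a_t^\top\boldsymbol\xi^{k-1}|\le(2n)^{1-q}X_k\le(2n)^{-3}m_k^{-20}\le w_\ell(t)^3m_k^{-20}.$$
The leader has a contact in every epoch, so $\tau_{k+1}\le t_{h+2+q}$. This gives (2). By induction, every $\tau_k$ is finite.

### B.3 Soundness

Let $\mathcal G_k$ be generated by the tags and $\boldsymbol\xi^1,\dots,\boldsymbol\xi^{k-2}$. By (4), $\tau_{k+1}$ is a function of $\tau_{k-1}$, $\tau_k$ and $\boldsymbol\xi^{k-1}$, and $\tau_2$ is determined by the tags. By induction, $\tau_1,\dots,\tau_k$ are $\mathcal G_k$-measurable. So is the entire path $(\mathbf a_t)_{t\ge\tau_k}$, whereas $\boldsymbol\xi^{k-1}$ is independent of $\mathcal G_k$.

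The weight $w_j(t)$ is the value at $\ell$ of an averaging process started from $\mathbf e_j$. Let $\deg_j$ be the degree of $j$ in the tree of phase $k-1$, so that $\|\mathbf A_{k-1}\mathbf e_j\|\le\deg_j$. Lemma 1(i) gives
$$\|\mathbf a_{\tau_k}\|+\sum_{t\ge\tau_k}\|\mathbf a_{t+1}-\mathbf a_t\|\le\deg_\ell+\frac{n-1}2\sum_j\deg_j\le n^2.$$

For $j\in S_{k-1}$, summing along the tree path from $\ell$ to $j$ gives $|w_j(t)-w_\ell(t)|\le\sqrt n\,\|\mathbf a_t\|$. If phase $k$ is unsound, then at $t=\tau_{k+1}$,
$$\|\mathbf a_t\|^3>n^{-3/2}m_k^{-9}w_\ell(t)^3\ge n^{-3/2}m_k^{11}\,|\mathbf a_t^\top\boldsymbol\xi^{k-1}|,$$
where the second inequality is the test of Step 3. By Lemma 2, applied conditionally on $\mathcal G_k$, this has probability at most $5n^{11/4}m_k^{-11/2}\le5n^3m_k^{-5}$. ∎

## C Proof of Corollary 1

**Almost-sure statement.** By Proposition 1 and the Borel–Cantelli lemma, only finitely many phases are unsound. Hence $S_{k-1}\subseteq S_k$ for large $k$. By the flooding property, each node belongs to infinitely many $S_k$. There is thus a $k_1$ such that $S_k=[n]$ for all $k\ge k_1$ and all phases after $k_1$ are sound.

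Consider a phase $k>k_1$. All entries are regular and all closing weights are positive. Each node is therefore joined to $\ell$ by a time-ordered chain of contacts within the phase. It follows that the leader closes the phase with $b=1$ if and only if some node has $b=1$ just after its entry. If no node does, no flag is raised in this or any later phase.

Call a phase *initial* if it has $r=0$. In an initial phase $k>k_1$, all flags are cleared upon entry, so no later phase is initial. There is thus a last initial phase $k_0$.

Suppose that a node entered some phase $k\ge k_0$ irregularly. Its flag would never be cleared, and the leader would eventually open another initial phase, a contradiction. So all entries into phases $k\ge k_0$ are regular. Every node reaches arbitrarily high phases, so it passes through each of $k_0-1,k_0,k_0+1,\dots$, and $r=k-k_0$ for $k\ge k_0$.

**The event $\mathcal E$.** Let $\mathcal E$ be the event that $2n\le g\le64n/\delta^2$, all phases are sound, and $X_k\le m_k$ for all $k$.

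With $U=\min_iU_i$ we have $g=16/(\delta U)$. Markov's inequality gives $\mathbb P(g<2n)\le\delta/8$, and a union bound gives $\mathbb P(g>64n/\delta^2)\le\delta/4$. Given tags with $g\ge2n$, and since $g\ge16/\delta$, the other two conditions fail with probability at most
$$\sum_{k\ge1}\big(5n^3m_k^{-5}+ne^{-m_k^2}\big)\le\sum_{k\ge1}2m_k^{-2}\le\frac2g\le\frac\delta8.$$
Thus $\mathbb P(\mathcal E)\ge1-\delta$.

**Counting phases on $\mathcal E$.** After contact $t_1$, every node has the tag $g$. Since the sets $S_k$ increase, we may take for $k_1$ the leader's phase at that time. Then $k_1\le t_1+1$ and $K(\tau_{k_1})\le1$. If phase $k_1+1$ closes with $b=0$, no later phase is initial. Otherwise, $k_1+2$ is the last initial phase. In both cases $k_0\le k_1+2$.

Fix $t$, write $K=K(t)$ and $\Lambda=\Lambda_t\ge1$, and assume $K\ge600\Lambda$. For $k\le k_1+K$,
$$m_k\le\frac{64n}{\delta^2}+t_1+1+K\le\Big(\frac{2n(t_1+K)}\delta\Big)^3=(2n)^{3\Lambda}.$$
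By (2), each such phase satisfies $K(\tau_{k+1})-K(\tau_k)\le8+63\Lambda\le71\Lambda$.

Let $j=\lfloor(K-3)/(71\Lambda)\rfloor$. Then $K(\tau_{k_1+j})\le K-2$, so $\tau_{k_1+j}<t_{K-1}$. By the flooding property, every node is in a phase $k\ge k_1+j$ from time $t_K$ on. Finally,
$$k-k_0\ge j-2\ge\frac K{71\Lambda}-4\ge\frac K{142\Lambda}.\qquad∎$$

## D Proofs of Theorems 1, 2 and 3

### D.1 The inexact splitting iteration

Equip $\mathbb R^{n\times p}$ with the inner product $\frac1n\sum_i\langle\mathbf y_i,\mathbf y_i'\rangle$. We identify a vector of $\mathbb R^p$ with the matrix whose rows all equal it, which preserves norms.

Let $J$ apply $\operatorname{prox}_{\sigma,f_i}$ to row $i$. The maps $R_J=2J-\mathbf I$ and $2\boldsymbol\Pi-\mathbf I$ are nonexpansive. Hence $T=\frac12\big(\mathbf I+R_J\circ(2\boldsymbol\Pi-\mathbf I)\big)$ satisfies, for each of its fixed points $\mathbf z'$,
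$$\|T\mathbf z-\mathbf z'\|^2+\|T\mathbf z-\mathbf z\|^2\le\|\mathbf z-\mathbf z'\|^2.\tag{5}$$

A point $\mathbf z$ is fixed if and only if $(\boldsymbol\Pi\mathbf z-\mathbf z_i)/\sigma\in\partial f_i(\boldsymbol\Pi\mathbf z)$ for all $i$. In that case $\boldsymbol\Pi\mathbf z$ minimizes $F$. Assumption 1 provides the fixed point $\mathbf z_i^\star=\mathbf x^\star-\sigma\boldsymbol\mu_i^\star$. Set $D=\|\mathbf z^\star\|$, so that $D^2=\|\mathbf x^\star\|^2+\sigma^2\|\boldsymbol\mu^\star\|^2$.

Let $(r,\mathbf x^r,\hat{\mathbf x}^r)$ be the header of phase $k_0+r$. Let $\mathbf z^{r+1}$ and $\mathbf v^{r+1}$ collect the values of the nodes just after they enter this phase, and set $\mathbf z^0=\mathbf v^0=0$. By Corollary 1, $\mathbf x^0=0$, $\hat{\mathbf x}^r=\frac1{r+1}\sum_{s\le r}\mathbf x^s$, and
$$\tilde{\mathbf x}^r=J(2\mathbf x^r-\mathbf z^r),\qquad\mathbf z^{r+1}=\mathbf z^r+\tilde{\mathbf x}^r-\mathbf x^r,\qquad\mathbf v^{r+1}=\mathbf M_r\mathbf v^r+\mathbf z^{r+1}-\mathbf z^r.$$
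Here $\mathbf M_r$ is the product of all averagings performed in phase $k_0+r-1$, including those after the leader has left it. There are finitely many, and their pairs contain a spanning tree.

It follows that $\boldsymbol\Pi\mathbf v^r=\boldsymbol\Pi\mathbf z^r$. By Lemma 1(ii), the disagreement $h_r=\|\mathbf P\mathbf v^r\|$ satisfies
$$h_{r+1}\le\theta h_r+\|\mathbf z^{r+1}-\mathbf z^r\|,\qquad h_0=0.\tag{6}$$

Let $\boldsymbol\varepsilon^r=\mathbf x^r-\boldsymbol\Pi\mathbf z^r$, so that $\boldsymbol\varepsilon^0=0$. Since $\mathbf z^{r+1}=\frac12\big(\mathbf z^r+R_J(2\mathbf x^r-\mathbf z^r)\big)$,
$$\|\mathbf z^{r+1}-T\mathbf z^r\|\le\|\boldsymbol\varepsilon^r\|.\tag{7}$$

For $r\ge1$ we have $\mathbf x^r=\sum_jw_j\mathbf v_j^r$, with the closing weights of phase $k_0+r-1$. Thus $\boldsymbol\varepsilon^r=\sum_j(w_j-w_\ell)(\mathbf P\mathbf v^r)_j$. If this phase is sound, (1) holds for all $j\in[n]$, which also gives $nw_\ell\le2$. Since $m_{k_0+r-1}\ge16+r$, we obtain
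$$\|\boldsymbol\varepsilon^r\|\le\beta_rh_r,\qquad\beta_r=2(16+r)^{-3}.\tag{8}$$
Almost surely, (8) holds for all large $r$. On $\mathcal E$ it holds for all $r$.

Let $B_r=\max_{s\le r}\|\mathbf z^s-\mathbf z^\star\|$. By (6), $h_r\le2rB_r$. Whenever (8) holds, (5) and (7) give
$$\|\boldsymbol\varepsilon^r\|\le\frac{4B_r}{(16+r)^2},\qquad B_{r+1}\le B_r+\|\boldsymbol\varepsilon^r\|.$$
Since $\sum_{r\ge1}4(16+r)^{-2}\le1/4$, the sequence $(B_r)$ is bounded and $\sum_r\|\boldsymbol\varepsilon^r\|<\infty$ almost surely. On $\mathcal E$,
$$\sup_rB_r\le e^{1/4}D\le1.3D,\qquad\sum_r\|\boldsymbol\varepsilon^r\|\le D/3.\tag{9}$$

### D.2 Proof of Theorem 1

For every fixed point $\mathbf z'$, (5) and (7) give $\|\mathbf z^{r+1}-\mathbf z'\|\le\|\mathbf z^r-\mathbf z'\|+\|\boldsymbol\varepsilon^r\|$. Hence $\|\mathbf z^r-\mathbf z'\|$ converges. By (7), $\|T\mathbf z^r-\mathbf z'\|$ has the same limit, so (5) gives $T\mathbf z^r-\mathbf z^r\to0$.

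The bounded sequence $(\mathbf z^r)$ has a cluster point $\mathbf z^\infty$, which is fixed by continuity of $T$. Taking $\mathbf z'=\mathbf z^\infty$ shows that $\mathbf z^r\to\mathbf z^\infty$. Thus $\mathbf x^r$ and $\hat{\mathbf x}^r$ converge to the minimizer $\mathbf x^\infty=\boldsymbol\Pi\mathbf z^\infty$. Each node holds the header of its phase, and its phase tends to infinity. ∎

### D.3 Proof of Theorem 2

We work on $\mathcal E$. The function $\Phi(\mathbf y)=\frac1n\sum_if_i(\mathbf y_i)$ is convex and $L$-Lipschitz. The optimality condition of the proximal step reads $(\mathbf x^s-\mathbf z^{s+1})/\sigma\in\partial\Phi(\tilde{\mathbf x}^s)$. Therefore
$$\begin{aligned}
\sigma\big(\Phi(\tilde{\mathbf x}^s)-F(\mathbf x^\star)\big)&\le\langle\mathbf x^s-\mathbf z^{s+1},\tilde{\mathbf x}^s-\mathbf x^\star\rangle\\
&=\langle\mathbf x^s-\mathbf z^s,\mathbf x^s-\mathbf x^\star\rangle+\langle\mathbf x^\star-\mathbf z^{s+1},\mathbf z^{s+1}-\mathbf z^s\rangle\\
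&\le\langle\boldsymbol\varepsilon^s,\mathbf x^s-\mathbf x^\star\rangle+\tfrac12\|\mathbf z^s-\mathbf x^\star\|^2-\tfrac12\|\mathbf z^{s+1}-\mathbf x^\star\|^2.
\end{aligned}$$
The last line uses that $\mathbf x^s-\mathbf x^\star$ has identical rows.

By (9), $\|\mathbf x^s-\mathbf x^\star\|\le\|\mathbf z^s-\mathbf z^\star\|+\|\boldsymbol\varepsilon^s\|\le2D$. The sum of the right sides over $s\le r$ is thus at most $\frac23D^2+\frac12D^2=\frac76D^2$.

The average of $\tilde{\mathbf x}^0,\dots,\tilde{\mathbf x}^r$ equals $\hat{\mathbf x}^r+\mathbf z^{r+1}/(r+1)$, and $\|\mathbf z^{r+1}\|\le2.3D$. By convexity and the Lipschitz property,
$$F(\hat{\mathbf x}^r)-F(\mathbf x^\star)\le\frac{\frac76D^2+2.3\,\sigma LD}{\sigma(r+1)}\le\frac{4\big(\|\mathbf x^\star\|^2+\sigma^2L^2\big)}{\sigma(r+1)},$$
because both $D^2$ and $\sigma LD$ are at most $\|\mathbf x^\star\|^2+\sigma^2L^2$. Corollary 1 gives $r\ge K(t)/(142\Lambda_t)$ at every node, and $4\cdot142\le600$. ∎

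### D.4 Proof of Theorem 3

The proximal map of a convex PLQ function is piecewise affine [24, Proposition 12.30]. The graph of $\mathbf I-T$ is therefore a finite union of polyhedra. For such a map with a nonempty zero set, Robinson's error bound [25] provides $\gamma>1$ and $\eta>0$ such that
$$\operatorname{dist}(\mathbf z,\operatorname{Fix}T)\le\gamma\|\mathbf z-T\mathbf z\|\qquad\text{whenever }\|\mathbf z-T\mathbf z\|\le\eta.$$
By Section D.2, this applies to $\mathbf z^r$ for all large $r$.

Set $\Delta_r=\operatorname{dist}(\mathbf z^r,\operatorname{Fix}T)$ and $q=(1-\gamma^{-2})^{1/2}$. By (5), $\|T\mathbf z^r-\mathbf z^r\|\le\Delta_r$ and $\operatorname{dist}(T\mathbf z^r,\operatorname{Fix}T)\le q\Delta_r$. With (6)–(8), for large $r$,
$$\Delta_{r+1}\le q\Delta_r+\beta_rh_r,\qquad h_{r+1}\le(\theta+\beta_r)h_r+\Delta_r.$$
Since $\beta_r\to0$, the quantity $\Delta_r+\frac{1-q}2h_r$ eventually contracts at each step by the deterministic factor $\lambda=\frac12(1+\max(q,\theta))<1$. Hence $\|\mathbf z^{r+1}-\mathbf z^r\|$ and $\|\boldsymbol\varepsilon^r\|$ are $\mathcal O(\lambda^r)$, and so is $\|\mathbf x^r-\mathbf x^\infty\|$.

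By the Borel–Cantelli lemma, $X_k\le m_k$ for all large $k$. Summing (2) and using $21/\log4<16$ gives $K(\tau_k)\le16k\log k$ for large $k$. By the flooding property, every node has $r\ge K(t)/(20\log K(t))$ for large $t$. The claim follows with $c_0=\log(1/\lambda)/21$. ∎

## E Proof of Proposition 2

**The variant.** Labels, charges, weights and flags are as in Algorithm 1, so Corollary 1 applies unchanged. The header now holds $r$, an interval $(x_-,x_+)$ and a pivot $x$, which is the output. At initialization and at each restart, the interval is $\mathbb R$ and the pivot is the leader's observation.

On entering a phase, node $i$ sets $v=\operatorname{sign}(a_i-x)$, empties a left and a right slot, and draws a fresh uniform priority. It places $a_i$ with this priority in the left slot if $x_-<a_i<x$, and in the right slot if $x<a_i<x_+$. In Step 2, both nodes keep in each slot the entry of higher priority.

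When the leader closes a phase with $b=0$, it increments $r$. If $v>u$ and its right slot is nonempty, it sets $x_-\gets x$ and takes the new pivot from that slot. It acts symmetrically if $v<-u$. Otherwise it keeps the interval and the pivot.

**Analysis.** We work on $\mathcal E$, in a phase $k\ge k_0$. The mean $s$ of the signs is $0$ if $x$ is the median, at least $2/n$ if $x$ is below it, and at most $-2/n$ if $x$ is above it. As in (8), the leader closes with $|v-s|\le2m_k^{-3}\le1/(4n)$, and (1) gives $1/(2n)\le u\le3/(2n)$. Its decision is therefore correct.

All closing weights are positive, so the leader has received the highest priority on each side. The priorities are independent of $\mathcal E$. Each new pivot is thus uniform among the observations in the new interval.

For $r\ge1$, let $N_r$ be the number of observations in the interval at iteration $r$, with $N_r=0$ if the previous pivot was the median. A uniform pivot gives $\mathbb E[N_{r+1}\mid N_r]\le\frac34N_r$. Hence the pivot of iteration $r$ differs from the median with probability at most $n(3/4)^r$. This is at most $\delta$ for $r\ge4\log(n/\delta)$, and the median is kept once it is found. By Corollary 1, every node has reached such an iteration when $K(t)\ge600\Lambda_t\log(n/\delta)$. ∎

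## F Proofs of the Lower Bounds

### F.1 Proof of Proposition 3

At a contact of Goal-PD, each endpoint computes $\tilde x_i=\operatorname{prox}_{\sigma,f_i}(x_i+\sigma\mu_i)$. With $\bar x$ the mean of the two results, it sets $\mu_i\gets\mu_i+\rho(\bar x-\tilde x_i)$ and $x_i\gets\bar x$.

Take $f_i(x)=\epsilon x^2/2$, the initial point $(1,1,-1,-1)$ and $\mu_i=0$. After each matching, nodes 1 and 2 share a state $(x,\mu)$, and nodes 3 and 4 have the opposite state. With $\alpha=1/(1+\sigma\epsilon)$, the matchings act by
$$\mathsf A:(x,\mu)\mapsto\big(\alpha(x+\sigma\mu),\,\mu\big),\qquad\mathsf B:(x,\mu)\mapsto\big(0,\,\mu-\rho\alpha(x+\sigma\mu)\big).$$

Repeat the period $\mathsf A^{h-1}\mathsf B$, with $h\ge2$ and $h>2/(\rho\sigma)$. After the first period, $x=0$ and $\mu\ne0$. Each further period multiplies $\mu$ by $1-\rho\sigma\sum_{s=1}^h\alpha^s$, which is below $-1$ for small $\epsilon>0$. Thus $\mu$ is unbounded, and so is $x$. ∎

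### F.2 Proof of Theorem 4

**A symmetric instance.** We may assume $q\ge1$. Let $N=4Kq+1$, $p=2N$, $a=2^{-N-1}$ and $\epsilon=1/(6N)$. For orthonormal vectors $\mathbf u_1,\dots,\mathbf u_N$ chosen below, write $y_j=\langle\mathbf u_j,\mathbf x\rangle$ and
$$\phi_0=|y_1-a|,\qquad\phi_j=|y_{j+1}-2y_j|\quad(1\le j<N),\qquad f=\epsilon\sum_{j\text{ even}}\phi_j,\qquad h=\epsilon\sum_{j\text{ odd}}\phi_j.$$
Both $f$ and $h$ are $\frac12$-Lipschitz. Their sum vanishes exactly when $y_j=2^{j-1}a$ for all $j$, in which case $y_N=1/4$. The instance $(f,h,f,h)$ therefore belongs to the class.

Run the algorithm on this instance under $(\mathsf{AB})^K$, which takes fewer than $N$ oracle calls. At the $s$-th call, choose $\mathbf u_s$ orthogonal to the first $s$ query points and to $\mathbf u_1,\dots,\mathbf u_{s-1}$. Choose the remaining vectors at the end, orthogonal to all query points. The $s$-th query then has $y_j=0$ for all $j\ge s$.

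The terms of $f$ involve disjoint coordinates, and so do those of $h$. The terms $\phi_j$ with $j\ge s$ are at their minimum at the $s$-th query, so they do not affect the answer. That answer depends only on $\mathbf u_1,\dots,\mathbf u_s$, which makes the construction consistent. Moreover, every query and every returned proximal point has $y_N=0$.

**A hidden difference.** Let $f'=f+\frac12\max(y_N-\frac18,0)$. Then $f'\ge f$, with equality near every point where $y_N=0$, so $f'$ gives the same answers as $f$ to all these calls. The executions on $(f,h,f',h)$ and $(f,h,f,h)$ thus coincide during $(\mathsf{AB})^K$.

The new objective is $F'=\frac12(f+h)+\frac18\max(y_N-\frac18,0)$, and $\min F'\le F'(0)=\epsilon a/2<1/1000$. It has a minimizer in the span of the $\mathbf u_j$, on which it is coercive. This minimizer satisfies $\sum_j\phi_j\le a$, hence $|y_j|\le2^ja$, so it lies in the unit ball. The new instance belongs to the class.

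**Isolation.** On $(f,h,f,h)$, nodes 1 and 3 have equal states after every matching, and so do nodes 2 and 4. This execution is therefore the same for every sequence of matchings $\mathsf A$ and $\mathsf B$. By the convergence assumption, the output of node 1 satisfies $f+h\to0$, hence $y_N\to1/4$, also under $(\mathsf{AB})^K\mathsf{AAA}\cdots$.

Under this schedule, nodes 1 and 2 meet only each other after the prefix. They behave identically on $(f,h,f',h)$, where $F'$ at the output of node 1 tends to $1/64$. At some finite time, the gap exceeds $1/100$. From that time on, alternate $\mathsf A$ and $\mathsf B$ to obtain a connected schedule. ∎

### F.3 Proof of Proposition 4

Split the nodes into two halves. A *round* first averages inside each half until its disagreement has contracted by $1/(2n)$ in operator norm. It then applies a perfect matching between the halves. The product over a round is within $1/(2n)$ of $\boldsymbol\Pi$, so $t_K$ is no later than the end of round $K$.

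Let $p=3K+1$, $\psi_0=x_1-p^{-1/2}$, and $\psi_j=x_{j+1}-x_j$ for $1\le j<p$. Give the two halves the 1-Lipschitz objectives
$$f=\Big(\frac12\sum_{j\text{ even}}\psi_j^2\Big)^{1/2},\qquad h=\Big(\frac12\sum_{j\text{ odd}}\psi_j^2\Big)^{1/2}.$$
The minimum of $F$ is zero and is attained at $p^{-1/2}\mathbf 1$.

Let $E_j$ be the span of the first $j$ basis vectors. For odd $j$, projecting onto $E_j$ does not increase $f$, so the proximal maps of $f$ preserve $E_j$. The same holds for $h$ and even $j$.

If all vectors lie in $E_j$ at the start of a round, they therefore lie in $E_{j+1}$ before its matching, and in $E_{j+3}$ after it. Every output at time $t_K$ thus has $x_p=0$. For such a point, $\sum_j\psi_j=-p^{-1/2}$, so $\sum_j\psi_j^2\ge p^{-2}$ and
$$F=\frac{f+h}2\ge\frac1{2\sqrt2\,p}\ge\frac1{12K}.\qquad∎$$
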